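# Adaptivity in blackjack problems with arbitrary rewards: sharp capacity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic blackjack knapsack problem, items with independent random sizes are inserted one at a time into a knapsack of capacity 1, and an overflow forfeits the entire reward. For additive rewards, some fixed set of items is known to earn a constant fraction of the optimal adaptive value. We allow the reward to be any non-negative deterministic function of the inserted set. This covers, for example, the probability of beating a dealer or of completing a route on time. We determine how much capacity a fixed set needs in order to compete with every adaptive policy of capacity 1.

For one resource the threshold is exactly 2. With capacity $c>2$, some fixed set earns at least $\frac{c-2}{c-1}$ times the adaptive optimum, while with $c\le 2$ no constant fraction can be guaranteed. For $d$ resources the threshold is $(1+o(1))\log_2 d$, and across it the worst-case ratio drops from unbounded to $1+o(1)$. For one resource and explicitly given finite distributions, we find a suitable set in polynomial time for routing and for non-decreasing utilities of the total value. Finally, for one resource and no extra capacity, such a utility $\varphi$ has a bounded adaptivity gap if and only if $\varphi(2t)=O(\varphi(t))$ uniformly in $t$.

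*Keywords:* Knapsack problem; Adaptivity gap; Resource augmentation

## 1. Introduction

A deterministic budgeted selection problem consists of $n$ items with non-negative sizes $S_1,\dots,S_n$ and a reward function $u$ on sets of items. It asks for

$$\max\Big\{u(B):\ \sum_{i\in B}S_i\le 1,\ B\subseteq\{1,\dots,n\}\Big\}.$$

An additive $u$ gives the knapsack problem, and other choices give budgeted path, covering and assignment problems. If the sizes are random and become known only when the items are used, then the model must also say what an overflow costs. We study two models in which it costs everything.

**Definition 1.** In the BLACKJACK KNAPSACK PROBLEM (BKP) [12], item $i$ has a deterministic value $v_i\ge0$ and a random size $S_i\ge 0$. The sizes are independent and their distributions are known. A policy inserts items one at a time, sees the size of each inserted item, and may stop at any moment. It is paid the total value of the inserted items if their total size is at most 1, and nothing otherwise.

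**Definition 2.** In the GENERAL BLACKJACK PROBLEM (GBP) with $d$ resources, the sizes $S_1,\dots,S_n$ are independent random vectors in $\mathbb R^d_{\ge0}$ with known distributions. The coordinates of a single item may be dependent. The reward is an arbitrary function $u:2^{\{1,\dots,n\}}\to\mathbb R_{\ge 0}$. A policy acts as in BKP. If it stops with the set $A$, then it is paid $u(A)$ provided that every coordinate of $\sum_{i\in A}S_i$ is at most 1, and nothing otherwise.

Levin and Vainer [12] named BKP after the card game. In that game, however, a player is paid for beating the dealer. The reward is therefore $\varphi(\sum_{i\in A}v_i)$, where $\varphi(t)$ is the probability that score $t$ wins against an independent, unseen hand. Such a reward need not be additive or even subadditive.

GBP also contains problems that do not look like knapsack problems. Let the items be the edges of a graph, and let $u$ indicate the sets that contain a source–sink path. Then the objective is the probability of arriving by a deadline. With one item for each job–machine pair and one resource for each machine, it is the probability that a schedule meets a deadline.

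A non-adaptive policy is a fixed set of items. Let $\mathit{ADAPT}$ be the optimal expected reward of an adaptive policy with capacity 1. For $c\ge 1$, let

$$\mathit{NA}(c)=\max_B\ u(B)\cdot P\Big(\sum_{i\in B}S_i\le c\Big)$$

be the optimal expected reward of a fixed set with capacity $c$. The *adaptivity gap at capacity $c$*, denoted $\Gamma_d(c)$, is the supremum of $\mathit{ADAPT}/\mathit{NA}(c)$ over all instances of GBP with $d$ resources and $\mathit{ADAPT}>0$. The case $c=1$ is the usual adaptivity gap. Our goal is to find the capacity at which adaptivity stops being worth more than a constant factor, whatever the reward.

**Notation.** We write $[j]=\{1,\dots,j\}$, $S(B)=\sum_{i\in B}S_i$ and $v(B)=\sum_{i\in B}v_i$. An inequality between a vector and a number is meant in every coordinate. The indicator of an event $C$ is $\mathbf 1\{C\}$, and $E(X;C)=E(X\mathbf 1\{C\})$. The letter $A$ always denotes the random final set of an adaptive policy. If $g_B$ is a number defined for each fixed set $B$, then $g_A$ is this number evaluated at $B=A$.

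**Related work.** Dean, Goemans and Vondrák [6] introduced the adaptivity gap for stochastic knapsack. Their analysis of fixed sets bounds the gap of BKP by 9.5 (see [3]). Levin and Vainer [12] proved a bound of 11.66 for BKP, a bound of 8 for Bernoulli sizes, and a tight bound of $3/2$ for two items. They later showed that other payoff formulas can make the gap unbounded [13]. Barak and Talgam-Cohen [3] placed the gap of BKP between 2 and 8.47. Our lower bounds are related to their constructions, which use perturbed Bernoulli sizes and equalize the non-adaptive options.

With capacity $1+\varepsilon$, near-optimal *adaptive* policies can be computed for stochastic knapsack [4] and for BKP [9]. For richer combinatorial structures, constant gaps are known for submodular rewards under deterministic probing constraints [5], while the gap of stochastic orienteering is not constant [2]. Stochastic load balancing was studied through logarithmic moment generating functions in [10]. For the expected maximum load on $d$ resources, non-adaptive policies are within $O(\log d/\log\log d)$ of adaptive ones [8].

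The upper bounds for BKP compare a policy with a program based on mean truncated sizes, and then keep only a part of its solution. Neither step is available in GBP. Dropping one item may destroy the reward. Moreover, the reward may come entirely from exponentially unlikely runs, on which the mean sizes far exceed the capacity. We are not aware of an earlier bound on $\Gamma_1(c)$ for any constant $c$.

**Our results.** All results assume independent sizes, and a reward that depends only on the inserted set.

1. For one resource,
$$\Gamma_1(c)=\infty\quad\text{for } c\le2,\qquad\qquad \Gamma_1(c)\le\frac{c-1}{c-2}\quad\text{for } c>2 .$$
If all sizes are at most $s\le 1$, then the threshold is exactly $1+s$ (Theorems 3 and 8).

2. For $d$ resources, $c\ge3$ and $2^c\ge16dc^2$,
$$\tfrac14\, d\,2^{-c}\ \le\ \ln\Gamma_d(c)\ \le\ 19c^3\,d\,2^{-c},$$
and the lower bound holds for all $c\ge1$ (Theorems 4 and 11). Thus, as $d\to\infty$, the gap tends to infinity if $c-\log_2d\to-\infty$, and it tends to 1 if $c-\log_2d-3\log_2\log_2d\to\infty$.

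3. Consider one resource and explicitly given finite distributions. For routing and for non-decreasing utilities of the total value, we compute in polynomial time a set that earns $\Omega(\varepsilon^2)\mathit{ADAPT}$ with capacity $2+\varepsilon$ (Theorem 13).

4. For one resource and $c=1$, we characterize the non-decreasing utilities of the total value that have a bounded gap (Theorem 15). This includes BKP, but we do not improve the constants known for BKP itself.

Section 2 contains the lower bounds. The upper bounds follow in Sections 3 and 4, the algorithm in Section 5, and the case $c=1$ in Section 6.

The proofs use several classical ideas. Comparing a policy with an independent copy of its run is the setting of decoupling theory [7], and mixing exponential martingales is Robbins' method [14]. The covariance step in Lemma 7 resembles bounded size-bias arguments [1]. For the use of relative entropy in lower-tail estimates, see [11].

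## 2. Lower bounds on the adaptivity gap

We first show that doubling the capacity is not enough, even against a dealer.

**Theorem 3.** *For every $n$ there is an instance with one resource, $n$ items and reward $\varphi(v(B))$, where $\varphi$ is non-decreasing, such that*
$$\mathit{ADAPT}\ \ge\ \frac12\sum_{j=1}^n\frac1j\cdot \mathit{NA}(c)\qquad\text{for all } c\le2+3^{-n}.$$
*In particular, $\Gamma_1(c)=\infty$ for $c\le2$. Over instances of GBP with all sizes at most $s\in(0,1]$, the gap is infinite for $c\le1+s$.*

**Proof.** Let $D_0=0$ and $D_j=3^{j-n-1}$ for $j\in[n]$. Item $j$ is either *small*, with size $D_j-D_{j-1}$, or *large*, with size $1-D_{j-1}$. Each case has probability $1/2$. If $J$ is the set of large items in $[j]$, then

$$S([j])=D_j+\sum_{i\in J}(1-D_i).$$

If $|J|\ge3$, then $S([j])\ge3-D_{j-1}-D_{j-2}>7/3\ge c$. If $|J|=2$ and $j\notin J$, then $j\ge3$ and

$$S([j])\ge2+D_j-D_{j-1}-D_{j-2}\ge2+5\cdot3^{-n}>c .$$

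Only $1+j+(j-1)=2j$ choices of $J$ remain, so $P(S([j])\le c)\le j2^{1-j}$.

Let $u(B)=2^{j-1}/j$, where $j$ is the largest index with $[j]\subseteq B$, and let $u(B)=0$ if $1\notin B$. Then $\mathit{NA}(c)\le1$. The sequence $2^{j-1}/j$ is non-decreasing. With $v_i=2^{-i}$, we have $[j]\subseteq B$ exactly when $v(B)\ge1-2^{-j}$. Hence $u$ is a non-decreasing function of $v(B)$.

Consider the policy that inserts the items in order and stops after the first large one. With probability $2^{-j}$ this is item $j$, and then the total size is exactly 1. The policy therefore earns at least $\sum_j 1/(2j)$.

For the last claim, multiply all sizes by $s$. Add deterministic items of total size $1-s$, each of size at most $s$, and give no reward to a set that misses any of them. Capacities $1$ and $1+s$ now correspond to capacities $1$ and $2$ in the original instance. ∎

**Theorem 4.** *For all $d\ge1$ and $c\ge1$ we have $\Gamma_d(c)\ge(1+2^{-c-1})^d\ge\exp(d\,2^{-c}/4)$.*

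**Proof.** First let $d=1$. Take $n$ items, each of size 1 with probability $p$ and of size 0 otherwise. Let $\pi_j>0$ be the probability that $j$ such items have total size at most $c$, and let $u(B)=1/\pi_{|B|}$. Then $\mathit{NA}(c)=1$.

The policy that stops after the first item of size 1, or after the last item, never overflows. As $n\to\infty$, its expected reward tends to $E(1/\pi_T)\ge1+E(1-\pi_T)$, where $T$ is geometric with parameter $p$.

The quantity $E(1-\pi_T)$ is the probability that a second, independent sequence of such items has at least $\lfloor c\rfloor+1$ ones among its first $T$ terms. Consider the positions at which at least one of the two sequences has a one. Each of them, independently, is a one of the second sequence only with probability $(1-p)/(2-p)$. Therefore
$$E(1-\pi_T)\ge\Big(\frac{1-p}{2-p}\Big)^{\lfloor c\rfloor+1}.$$
Letting $p\to0$ proves the case $d=1$.

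For general $d$, use an independent copy of this instance on each resource, and let the reward be the product of the $d$ rewards. Again $\mathit{NA}(c)=1$, and running the $d$ policies one after another multiplies their expected rewards. ∎

## 3. Bounding the adaptivity gap for one resource

We begin with a reduction that holds for every $d$. Let

$$F_B(c)=P\big(S(B)\le c\ \text{ and }\ S_i\le1\text{ for all }i\in B\big).$$

Call an instance *simple* if every size has a finite support contained in $[0,1]^d$.

**Lemma 5.** *If $\mathit{ADAPT}\le\gamma\,\mathit{NA}(c)$ for all simple instances with $d$ resources, then $\mathit{ADAPT}\le\gamma\max_Bu(B)F_B(c)$ for all instances with $d$ resources. The same holds within the class of instances with $d=1$ in which no size takes a value in $(s,1]$.*

**Proof.** Let $W(B,x)$ be the optimal expected reward once the set $B$ has been inserted with total size $x$. Then

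$$W(B,x)=\mathbf 1\{x\le1\}\cdot\max\Big\{u(B),\ \max_{i\notin B}E\,W(B\cup\{i\},x+S_i)\Big\}.$$

Let $q_i=P(S_i\le1)$, and delete the items with $q_i=0$. Condition each $S_i$ on $S_i\le1$, and replace $u(B)$ by $u(B)\prod_{i\in B}q_i$. By backward induction, this multiplies $W(B,x)$ by $\prod_{i\in B}q_i$. So $\mathit{ADAPT}=W(\emptyset,0)$ is unchanged, and the new value of $\mathit{NA}(c)$ is the old value of $\max_Bu(B)F_B(c)$.

Next round every coordinate of every size down to a multiple of $2^{-k}$. The resulting instance is simple. Since $W$ is non-increasing in $x$, rounding does not decrease $\mathit{ADAPT}$. As $k\to\infty$, the event that the rounded size of $B$ is at most $c$ decreases to the event $S(B)\le c$. Hence the rounded values of $\mathit{NA}(c)$ converge to the unrounded value. Neither operation creates a size in $(s,1]$ within the stated class. ∎

In a simple instance, an optimal policy is a finite decision tree. Call a set $B$ *admissible* if $P(S(B)\le1)>0$. Whenever the policy does not overflow, $A$ is admissible and $u(A)\le \mathit{NA}(c)/F_A(c)$. Therefore

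$$\mathit{ADAPT}\ \le\ \mathit{NA}(c)\cdot E\Big(\frac1{F_A(c)};\ S(A)\le1\Big).\tag{1}$$

The last expectation does not involve the reward, and it remains to bound it.

For the rest of this section, the instance is simple and $d=1$. For $\theta\ge0$ and $a>0$, define

$$L_B(\theta)=E\big(e^{-\theta S(B)}\big),\qquad H_B(a)=\int_0^\infty\frac{a\,e^{-a\theta}}{L_B(\theta)}\,d\theta=\int_0^\infty\frac{e^{-t}}{L_B(t/a)}\,dt .$$

The last form shows that $H_B(a)\in[1,\infty]$ and that $H_B$ is non-increasing.

We write $P_\theta$ for the *tilted* distribution of $(S_i)_{i\in B}$, which has density $e^{-\theta S(B)}/L_B(\theta)$. The sizes remain independent under $P_\theta$.

The next two lemmas compare $H$ with adaptive and with non-adaptive policies, respectively.

**Lemma 6.** *For every policy and every $a>1$, we have $E\big(H_A(a);\,S(A)\le1\big)\le\frac a{a-1}$.*

**Proof.** Fix $\theta$, and let $B$ be the set inserted so far. Inserting item $i$ multiplies $e^{-\theta S(B)}/L_B(\theta)$ by $e^{-\theta S_i}/E(e^{-\theta S_i})$. This factor has mean 1 given the past, so $E(e^{-\theta S(A)}/L_A(\theta))=1$. It follows that $E(1/L_A(\theta);\,S(A)\le1)\le e^\theta$. Multiply by $ae^{-a\theta}$ and integrate over $\theta$. ∎

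**Lemma 7.** *Suppose that $S_i\le s$ for all $i\in B$, and that $a>0$ satisfies $P(S(B)\le a)>0$. Then*
$$P(S(B)\le a+s)\ \ge\ \frac1{H_B(a)}.$$

**Proof.** We may assume that $H_B(a)$ is finite. Let $Y=S(B)$, let $C$ be the event $a<Y\le a+s$, and let $g(\theta)=P_\theta(Y>a)$. Differentiating gives

$$-g'(\theta)=\mathrm{Cov}_\theta\big(Y,\mathbf 1\{Y>a\}\big)=\sum_{i\in B}\mathrm{Cov}_\theta\big(S_i,\mathbf 1\{Y>a\}\big).$$

The variable $Y-S_i$ is independent of $S_i$. So in the $i$th term we may subtract $\mathbf 1\{Y-S_i>a\}$ from the second argument. What remains is the indicator of $Y-S_i\le a<Y$, and this event is contained in $C$. The covariance of two non-negative variables is at most the mean of their product. Hence

$$-g'(\theta)\le\sum_{i\in B}E_\theta(S_i;C)=\frac{E(Ye^{-\theta Y};C)}{L_B(\theta)}.$$

As $\theta\to\infty$, the tilted distribution of $Y$ concentrates on the smallest possible value of $Y$, which is at most $a$. Thus $g(\theta)\to0$. Integrating over $\theta$ and exchanging the integral with the expectation, we get

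$$P(Y>a)=g(0)\le E\big(H_B(Y);C\big)\le H_B(a)P(C).$$

Since $H_B(a)\ge1$, we conclude that
$$1\le P(Y\le a)+H_B(a)P(C)\le H_B(a)P(Y\le a+s).\qquad ∎$$

**Theorem 8.** *Let $d=1$ and $0<s\le1$, and suppose that no size takes a value in $(s,1]$. For every reward function and every $c>1+s$,*
$$\mathit{ADAPT}\ \le\ \frac{c-s}{c-s-1}\,\max_Bu(B)F_B(c)\ \le\ \frac{c-s}{c-s-1}\,\mathit{NA}(c).$$
*For $s=1$ there is no restriction on the sizes, so $\Gamma_1(c)\le\frac{c-1}{c-2}$ for all $c>2$.*

**Proof.** By Lemma 5 we may assume that the instance is simple. Let $a=c-s>1$. Lemma 7 gives $1/F_B(c)\le H_B(a)$ for every admissible $B$. By Lemma 6, the expectation in (1) is at most $a/(a-1)$. ∎

For example, with capacity 3 some fixed set always earns half of the adaptive optimum. Theorems 3 and 8 place $\Gamma_1(2+\varepsilon)$ between $\Omega(\log\log(1/\varepsilon))$ and $1+1/\varepsilon$. We leave its exact growth open.

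## 4. Bounding the adaptivity gap for several resources

Throughout this section the instance is simple, $c\ge3$ and $2^c\ge16dc^2$. Set

$$\beta=1-\frac1c,\qquad f(y)=(1+\beta)^{-c}e^{\beta(y+1)},\qquad\eta=\frac1{c+1},\qquad\eta_0=d\,c\,(1+\beta)^{-c}e^{\beta}.$$

Since $(1-\frac1{2c})^c\ge\frac12$, we have $(1+\beta)^{-c}\le2^{1-c}$. Therefore

$$\eta_0\le6dc\,2^{-c}\le\frac3{8c}\le\frac\eta2.\tag{2}$$

A *modification* of a set $B$ is a family $\nu=(\nu_i)_{i\in B}$, where $\nu_i$ is a probability distribution on the support of $S_i$. We associate three quantities with it:

- $D(\nu)$ is the sum over $i\in B$ of the relative entropy of $\nu_i$ with respect to the distribution of $S_i$.
- $m(\nu)\in\mathbb R^d$ is the sum of the means of the $\nu_i$.
- $\rho(\nu)=\sum_{j=1}^df(m_j(\nu))$.

The functions $D$ and $\rho$ are continuous and convex on the compact convex set of modifications of $B$. Informally, $D$ measures how much luck the modification requires, and $\rho$ bounds the remaining risk of overflow.

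**Lemma 9.** *If $\nu$ is a modification of $B$ with $\rho(\nu)\le\eta$, then $F_B(c)\ge e^{-D(\nu)-2\rho(\nu)}$.*

**Proof.** Let $Y=S(B)$ and $y=m(\nu)$. For $\theta\in\mathbb R^d_{\ge0}$, let $L(\theta)=E(e^{-\theta\cdot Y})$. Jensen's inequality, applied to each item, gives

$$\ln L(\theta)+\theta\cdot y\ge-D(\nu).\tag{3}$$

Thus the function $\ln L(\theta)+\sum_j\theta_j(y_j+1)$ tends to infinity with $\theta$, and it has a minimizer $\theta\ge0$. Let $P_\theta$ have density $e^{-\theta\cdot Y}/L(\theta)$, and let $\mu=E_\theta(Y)$. The optimality conditions say that $\mu_j\le y_j+1$, with equality whenever $\theta_j>0$.

Under $P_\theta$, the coordinate $Y_j$ is a sum of independent variables in $[0,1]$. Using $(1+\beta)^x\le1+\beta x$ on $[0,1]$ and Markov's inequality, we obtain

$$P_\theta(Y_j>c)\le(1+\beta)^{-c}e^{\beta\mu_j}\le f(y_j).$$

So the event $C=\{Y\le c\}$ has $P_\theta(C)=1-p$, where $p\le\rho(\nu)\le\eta$.

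Moreover, $f(y_j)\le1$ implies $y_j+1\le c\ln(1+\beta)/\beta\le c$. Hence $\mathrm{Var}_\theta(Y_j)\le\mu_j\le c$. By the Cauchy–Schwarz inequality,

$$\big|E_\theta(Y_j\mid C)-\mu_j\big|=\frac{|\mathrm{Cov}_\theta(Y_j,\mathbf 1\{C\})|}{1-p}\le\sqrt{\frac{cp}{1-p}}\le1 .$$

Together with the optimality conditions, this gives $E_\theta(\theta\cdot Y\mid C)\ge\theta\cdot y$. By Jensen's inequality and (3),

$$F_B(c)=L(\theta)\,E_\theta(e^{\theta\cdot Y};C)\ge(1-p)L(\theta)e^{\theta\cdot y}\ge(1-p)e^{-D(\nu)}.$$

Finally, $1-p\ge e^{-2p}$ because $p\le1/2$. ∎

For $\lambda\ge0$, define $G_B(\lambda)=\min_\nu\{D(\nu)+\lambda\rho(\nu)\}$, where the minimum is over all modifications of $B$. This function is non-decreasing in $\lambda$.

**Lemma 10.** *For every deterministic policy and every $\lambda\ge0$, we have $E\big(e^{G_A(\lambda)};\,S(A)\le1\big)\le e^{\lambda\eta_0}$.*

**Proof.** Denote the left-hand side by $Z$, and assume that $Z>0$. Let $P$ be the distribution of the leaf that the policy reaches. Let $Q$ have density $\mathbf 1\{S(A)\le1\}e^{G_A(\lambda)}/Z$ with respect to $P$.

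At each node that $Q$ can reach, $Q$ induces a conditional distribution for the size of the item inserted there. Along the path to a leaf, these distributions form a modification $\nu^*$ of $A$. The chain rule for relative entropy gives the first equality in

$$E_Q\big(D(\nu^*)\big)=E_Q\Big(\ln\frac QP\Big)=E_Q\big(G_A(\lambda)\big)-\ln Z\le E_Q\big(D(\nu^*)+\lambda\rho(\nu^*)\big)-\ln Z .$$

Thus $\ln Z\le\lambda E_Q(\rho(\nu^*))$.

Fix a coordinate $j$. By convexity, $c^{-x}\le1-\beta x$ on $[0,1]$. Hence a variable $X\in[0,1]$ with mean $m$ satisfies $E(c^{-X}e^{\beta m})\le1$. Applying this at every node, under $Q$, gives

$$E_Q\big(c^{-S(A)_j}\,e^{\beta m_j(\nu^*)}\big)\le1 .$$

Under $Q$ we always have $S(A)_j\le1$, so $E_Q(e^{\beta m_j(\nu^*)})\le c$. Summing over $j$ gives $E_Q(\rho(\nu^*))\le\eta_0$. ∎

**Theorem 11.** *If $c\ge3$ and $2^c\ge16dc^2$, then $\Gamma_d(c)\le\exp(19c^3d\,2^{-c})$.*

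**Proof.** By Lemma 5, it suffices to bound the expectation in (1) for simple instances.

Let $B$ be admissible. Point masses at a realization with $S(B)\le1$ form a modification with $\rho\le df(1)=\eta_0e^\beta/c<\eta$. So the convex program $\min\{D(\nu)+2\rho(\nu):\rho(\nu)\le\eta\}$ satisfies Slater's condition. By Lagrangian duality, its value equals $G_B(2+\lambda)-\lambda\eta$ for some $\lambda\ge0$. By Lemma 9, this value is at least $-\ln F_B(c)$.

The multiplier $\lambda$ depends on $B$, so we sum over a grid. Let $\Delta=2c(c+1)$. Some integer $k\ge0$ satisfies $k\Delta\le\lambda<(k+1)\Delta$, and therefore

$$\frac1{F_B(c)}\le\sum_{k=0}^\infty\exp\Big(G_B\big(2+(k+1)\Delta\big)-k\Delta\eta\Big).$$

By Lemma 10, the expectation in (1) is at most

$$\sum_{k=0}^\infty e^{(2+(k+1)\Delta)\eta_0-k\Delta\eta}=\frac{e^{(2+\Delta)\eta_0}}{1-e^{-\Delta(\eta-\eta_0)}}.$$

By (2), we have $\Delta(\eta-\eta_0)\ge c$ and $(2+\Delta)\eta_0\le3c^2\eta_0\le18c^3d\,2^{-c}$. Also $-\ln(1-e^{-c})\le2e^{-c}\le c^3d\,2^{-c}$. These estimates give the claim. ∎

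## 5. Computing the non-adaptive policy

In this section $d=1$, and every size has a finite support, given explicitly with rational values and probabilities. We reduce GBP to a deterministic budgeted problem.

Fix $\varepsilon\in(0,1]$, let $\delta=\varepsilon/n$, and delete the items that never have size at most 1. Let $\sigma_i$ be the smallest value of $S_i$, and let $\ell_i(\theta)=E(e^{-\theta S_i};\,S_i\le1)$. A *version* of item $i$ has a weight $w$, which is a multiple of $\delta$ in $[\sigma_i+\delta,\,1+2\delta]$, and the cost

$$I_i(w)=\sup_{\theta\ge0}\{-\theta w-\ln\ell_i(\theta)\}\ \ge\ 0 .$$

A *solution* consists of a set $B$ and one version of each of its items, with total weight at most $1+3\varepsilon$. If its total cost is $I$, then its objective value is $u(B)e^{-I}$. Let $\mathit{DET}$ be the optimal objective value.

**Lemma 12.** *For every reward function, $\mathit{DET}\ge\frac{\varepsilon}{1+\varepsilon}\mathit{ADAPT}$. Moreover, every solution of total cost $I$ satisfies $F_B(2+4\varepsilon)\ge\frac\varepsilon{1+4\varepsilon}e^{-I}$.*

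**Proof.** The conditioning in Lemma 5 multiplies $u(B)$ by $\prod_{i\in B}q_i$, and divides both $e^{-I}$ and $F_B$ by the same product. So we may assume that the instance is simple.

Let $y=1+\varepsilon$, and let $B$ be admissible. If $E(S(B))\le y$, take $\theta^*=0$. Otherwise take $\theta^*$ with $E_{\theta^*}(S(B))=y$. It exists because the tilted mean is continuous and tends to $\sum_{i\in B}\sigma_i\le1$.

Let $m_i=E_{\theta^*}(S_i)$, and choose for each $i\in B$ the version with $w_i\in[m_i+\delta,m_i+2\delta)$. The total weight is at most $1+3\varepsilon$. The concave function $-\theta m_i-\ln\ell_i(\theta)$ has derivative 0 at $\theta^*$, so $I_i(w_i)\le-\theta^*m_i-\ln\ell_i(\theta^*)$. Summing over $i$, and using that $L_B$ is non-increasing, we get

$$e^{I}\le\frac{e^{-y\theta^*}}{L_B(\theta^*)}\le\int_{\theta^*}^\infty\frac{ye^{-y\theta}}{L_B(\theta)}\,d\theta\le H_B(y).$$

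Thus $u(B)\le \mathit{DET}\cdot H_B(y)$ for every admissible $B$. Lemma 6 now gives the first claim.

For the second claim, the definition of the costs gives $1/L_B(\theta)\le e^{I+(1+3\varepsilon)\theta}$ for all $\theta\ge0$. Hence $H_B(1+4\varepsilon)\le e^I(1+4\varepsilon)/\varepsilon$. Since $\sum_{i\in B}\sigma_i\le1+3\varepsilon$, Lemma 7 applies with $a=1+4\varepsilon$ and $s=1$. ∎

**Theorem 13.** *Let $d=1$, and let the sizes have explicitly given finite distributions. Suppose that one of the following holds:*

1. *$u(B)=\varphi(v(B))$, where $\varphi$ is non-decreasing and is given by an evaluation oracle;*
2. *the items are the edges of a directed graph, and $u$ indicates the sets that contain a source–sink path.*

*Then for every $\varepsilon\in(0,1]$ we can compute, in time polynomial in the input length and $1/\varepsilon$, a set $B$ such that*
$$u(B)\,P(S(B)\le2+4\varepsilon)\ \ge\ \frac{\varepsilon^2}{75}\,\mathit{ADAPT}.$$

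**Proof.** Let $p_i=P(S_i=\sigma_i)$. The function maximized in $I_i(w)$ is non-negative at $\theta=0$, is at most $\ln(1/p_i)-\theta\delta$, and has derivative at most 3 in absolute value. Thus $I_i(w)\le\ln(1/p_i)$. A search over a polynomial grid of values of $\theta$ finds a multiple of $1/n$ in $[I_i(w),I_i(w)+2/n]$. We use these rounded costs, which loses a factor of at most $e^2$ in the objective.

Total weights and total costs now take polynomially many values. In the first case, dynamic programming over the items finds the largest $v(B)$ for each pair of totals, and we return the best of these solutions. In the second case, dynamic programming over pairs of a vertex and a total weight finds a cheapest source–sink walk within the weight bound. Deleting its cycles increases neither the weight nor the cost. (If there is no such walk, then $\mathit{ADAPT}=0$ by Lemma 12.)

By Lemma 12, the returned set earns at least the fraction $\varepsilon^2/\big(e^2(1+\varepsilon)(1+4\varepsilon)\big)\ge\varepsilon^2/75$ of $\mathit{ADAPT}$. ∎

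## 6. The case of no extra capacity

We now let $d=1$ and $u(B)=\varphi(v(B))$, where $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is non-decreasing. Here the extra capacity can be traded for a constant factor in the score.

**Theorem 14.** *For every such instance,*
$$\mathit{ADAPT}\le4\max_B\ \varphi\big(8v(B)\big)\,P(S(B)\le1).$$
*This remains true if $v$ is any monotone subadditive set function with $v(\emptyset)=0$.*

**Proof.** By Theorem 8 with $c=3$, some set $B$ satisfies $\varphi(V)F_B(3)\ge \mathit{ADAPT}/2$, where $V=v(B)$. If $V=0$, use the empty set. If some $i\in B$ has $v(\{i\})\ge V/8$, use $\{i\}$, which fits with probability at least $F_B(3)$.

Otherwise, repeatedly collect unused items of $B$ until their value first reaches $V/8$. By subadditivity, each set so collected has value less than $V/4$. After at most three sets have been removed, the remaining items therefore have value more than $V/4$. So we obtain four disjoint subsets of $B$, each of value at least $V/8$.

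When $S(B)\le3$, at most two of these subsets have size greater than 1. Hence one of the four fits with probability at least $F_B(3)/2$. ∎

In the language of the card game, a fixed hand whose score is multiplied by 8 wins at least a quarter as often as the best adaptive play, against any dealer. The last theorem determines when this handicap can be dropped at the price of a constant factor.

**Theorem 15.** *Fix a non-decreasing $\varphi$. The ratio $\mathit{ADAPT}/\mathit{NA}(1)$ is bounded over all instances with one resource and reward $\varphi(v(B))$ if and only if there is a constant $K\ge1$ with $\varphi(2t)\le K\varphi(t)$ for all $t>0$. In that case the ratio is at most $4K^3$.*

**Proof.** If $K$ exists, then $\varphi(8t)\le K^3\varphi(t)$, and Theorem 14 gives the bound.

Otherwise, for every $m\ge2$ there is $t>0$ with $\varphi(2t)>2^{m-1}\varphi(t)$. We use a depth-two construction of the type studied in [3]. Take items $0,1,\dots,m$, all of value $t$, and let $x_j=j/(3m)$. Item 0 has size in $\{x_1,\dots,x_m\}$, with $P(S_0\le x_j)=2^{j-m}$. Item $j\ge1$ has size $1-x_j$ with probability $2^{1-j}$, and size 2 otherwise.

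No two of the items $1,\dots,m$ ever fit together. A set of at most one item earns at most $\varphi(t)$, and each pair $\{0,j\}$ fits with probability $2^{1-m}$. Thus $\mathit{NA}(1)=2^{1-m}\varphi(2t)$.

Consider the policy that inserts item 0 and, on seeing size $x_j$, inserts item $j$. It succeeds with probability

$$2^{1-m}+\sum_{j=2}^m2^{j-1-m}\,2^{1-j}=\frac{m+1}2\cdot2^{1-m}.$$

So the ratio is at least $(m+1)/2$, and $m$ is arbitrary. ∎
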